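# Optimal Error Exponents for Transition Constrained Bayesian Optimization via Risk-Sensitive Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

When the queries of Bayesian optimization must follow a Markov decision process, existing methods plan with expected state-action visitations. Under random transitions, however, a campaign can fail because informative states were reached too rarely, and expected visitations do not measure this risk. We ask how fast the probability of an $\varepsilon$-error can decay with the number of episodes. For every finite decision process and Gaussian prior, we determine the optimal exponent over all algorithms, with finite-sample bounds in both directions. The result covers estimating all differences between candidates and recommending a mixture of candidates. The exponent is the value of a min-max risk-sensitive control problem, and one dynamic program per episode attains it. We also characterize the exponents attainable at several accuracies at once. Planning with expected visitations can lose an unbounded factor in the exponent, and so can every schedule of policies fixed in advance. Although the exponent is efficiently attainable, it is NP-hard to approximate.

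## 1 Introduction

Bayesian optimization (BayesOpt) of a physical system can rarely query inputs in an arbitrary order. A boat has to sail to its next measurement, and a reactor has to be steered to its next setting. Folch et al. [1] model such constraints by a known Markov decision process (MDP). They start from the log-probability of reporting a wrong maximizer and pass to a variance utility. Following Mutný et al. [2], they evaluate this utility at the *expected* visitations of a policy, and they re-plan as the realized trajectory unfolds.

Errors are rare events, and so are long runs of bad transitions. If the boat is swept off course often enough, the campaign fails whatever its expected route was. Both probabilities are exponentially small in the number of episodes, so neither can be neglected against the other. We determine the best failure probability on the exponential scale when both are counted, and what re-planning contributes to it.

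**Problem Statement.** An unknown function $f$ is drawn from a Gaussian process. An algorithm runs $T$ episodes of a known MDP and observes $f$ with Gaussian noise along its trajectories. It may randomize, sees each observation immediately, and may use its whole history at every step. It then answers a question about the candidates for the maximizer, to accuracy $\varepsilon$. Let $\mathrm{err}_T(\varepsilon)$ be its failure probability over the prior, the noise and the transitions. We seek the largest possible *exponent*

$$\liminf_{T\to\infty}-\tfrac1T\log \mathrm{err}_T(\varepsilon).$$

This criterion differs from the one that motivates [1], which has no tolerance and averages after taking the logarithm. It nevertheless singles out exactly their utility when transitions are deterministic.

**BayesOpt with risk-sensitive planning.** Write $\beta=\varepsilon^2/2$ and let $A(\tau)$ be the information matrix of a trajectory $\tau$. For a set $\mathcal W$ of matrices determined by the candidates, the expected-visitation relaxation predicts the exponent $\inf_{W\in\mathcal W}\max_\pi \mathbb E_\pi[\beta\langle W,A(\tau)\rangle]$. We show that the optimal exponent is

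$$\Gamma(\beta)=\inf_{W\in\mathcal W}\ \max_\pi\ -\log\mathbb E_\pi\exp\big(-\beta\langle W,A(\tau)\rangle\big). \tag{1}$$

The maximum is over policies for a single episode. The policy may depend on $W$, and re-planning is what makes this order of optimization attainable.

**Contributions.**

- We prove that (1) is optimal among all algorithms and give a planner that attains it (Theorem 3.1). The planner follows one deterministic Markov policy per episode and reads no function value until the end.
- We determine all vectors of exponents that one sampling rule can attain at several accuracies (Theorem 3.3).
- We show that expected-visitation planning and fixed schedules each lose an unbounded factor, already with two candidates and at most two unknown parameters (Propositions 5.1 and 5.2).
- We show that approximating $\Gamma$ within any polynomial factor is NP-hard (Proposition 5.3). The planner never needs its value.

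## 2 Background

**Gaussian Processes.** On a finite set, every centered Gaussian process can be written as $f=\Phi^\top\theta$ with $\theta\sim\mathcal N(0,I_m)$. We identify each candidate maximizer with its feature vector, so the candidates form a set $\mathcal Z\subset\mathbb R^m$ of size $K\ge2$. We write $\langle M,M'\rangle=\operatorname{tr}(M^\top M')$ and $\|z\|_M^2=z^\top Mz$. The standard Gaussian upper tail is $\Psi$.

### 2.1 Maximum Identification: Two Tasks

We treat two tasks together.

- **Comparison.** The algorithm estimates every difference $\theta^\top(z-z')$, for $z,z'\in\mathcal Z$. It fails if some estimate is off by more than $\varepsilon$.
- **Recommendation.** The algorithm outputs a distribution $p$ on $\mathcal Z$, with mean $\bar z_p$. It fails if the simple regret of this mixture, $\max_z\theta^\top(z-\bar z_p)$, exceeds $\varepsilon$.

Randomized recommendations are standard in pure exploration [5], and fractional rules are known to be optimal for nonlinear functions of regret [6]. Corollary 3.2 treats the recommendation of a single candidate.

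For a posterior precision $V\succ0$, the corresponding utilities are

$$U_{\rm cmp}(V)=\max_{z,z'}\|z-z'\|^2_{V^{-1}},\qquad U_{\rm rec}(V)=\max_p\sum_z p_z\|z-\bar z_p\|^2_{V^{-1}}.$$

The first is the $\mathcal{XY}$-utility of [1, 3, 4].

**Common notation.** For comparison, let $\mathcal M$ be the set of all distributions on $\mathcal Z^2$, and let $c=1$. For recommendation, let $\mathcal M=\{p\otimes p\}$ and $c=1/2$. For $\nu\in\mathcal M$, put

$$\Sigma_\nu=c\,\mathbb E_\nu[(z-z')(z-z')^\top],\qquad F_V(\nu)=\langle\Sigma_\nu,V^{-1}\rangle .$$

In both tasks,

$$U(V)=\max_{\nu\in\mathcal M}F_V(\nu)\qquad\text{and}\qquad c\|z-z'\|^2_{V^{-1}}\le 2U(V)\quad\text{for all }z,z'. \tag{2}$$

For recommendation, the inequality follows by taking $p$ uniform on $\{z,z'\}$. Finally, define

$$J(V)=1/U(V),\qquad \mathcal W=\{W\succeq0:\ \langle W,M\rangle\ge J(M)\text{ for all }M\succ0\}.$$

Statements without a subscript hold for both tasks.

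### 2.2 Markov Decision Processes

The MDP has finite state and action spaces $\mathcal X$ and $\mathcal A$, horizon $H$, initial state $x_0$ and a known kernel $P$. A visit to $(x,a)$ has known noise level $\sigma(x,a)>0$. After normalization it returns $u(x,a)^\top\theta+\xi$, where $u=\Phi/\sigma$ and $\xi$ is an independent standard Gaussian. Put

$$A(\tau)=\sum_{(x,a)\in\tau}u(x,a)u(x,a)^\top,\qquad A_t=A(\tau_t),\qquad V_t=I+\sum_{i\le t}A_i,$$

where visits are counted with multiplicity. Under any algorithm, the final posterior is $\mathcal N(\mu_T,V_T^{-1})$.

Let $\gamma_T$ be the largest value of $\frac12\log\det V_T$ over feasible trajectories. This is the maximal information gain [7]. It is $O(\log T)$ on every fixed instance.

### 2.3 Experiment Design with Expected Visitations

Let $\mathcal D$ be the polytope of state-action visitations. For $d\in\mathcal D$, the expected information of an episode is $M(d)=\sum_{h,x,a}d_h(x,a)\,u(x,a)u(x,a)^\top$. Extend $J$ to singular matrices by $J(M)=\lim_{s\downarrow0}J(M+sI)$. Up to normalization and a prior term that vanishes with $T$, the planning problem of [1] is the comparison case of

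$$J^\star=\max_{d\in\mathcal D}J(M(d)). \tag{3}$$

The guarantees in [1, 2] measure convergence of the realized utility to a relaxed optimum of this kind.

### 2.4 Additional Related Works

**Large deviations under controlled sampling.** The closest probabilistic precedent is Shimkin [8]. He bounds large deviations of a sample mean uniformly over causal rules for choosing among i.i.d. sources, and shows that stationary rules are not always extremal. An outer minimum and an inner maximum, as in (1), also appear in Haroutunian's bound for channels with feedback [9]. For finitely many hypotheses, Nitinawarat et al. [10] find the best open-loop exponent and show that causal control can beat it. With three or more hypotheses, they obtain only bounds on the causal exponent. For the Gaussian tasks above, we determine it exactly.

**Fixed-budget identification.** Exponents for exact identification on a fixed instance are studied in [11, 12]. Hu et al. [13] recently extended this line to ergodic MDPs with unknown rewards and dynamics. They characterize the exponent of a fixed behavior policy, take the best stationary policy as their benchmark, and optimize a convex surrogate. Our problem is different, since the dynamics are known and there is a tolerance. Within it, we optimize over all history-dependent algorithms, and stationary policies can be arbitrarily far from optimal.

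**Risk-sensitive planning.** The exponential Bellman recursion is due to Howard and Matheson [14]. Santos et al. [15] minimize the entropic risk of a nonlinear function of visitations by tree search on a combinatorially large augmented state space. For our utilities, the optimal exponent needs no such augmentation.

**Borrowed techniques.** Best-responding to a sequence of linearizations comes from approachability [16, 17] and is used for linear bandits in [18]. We also use entropic smoothing [19], elliptical potentials and the method of mixtures [20]. That a target can be easy to approach and hard to certify has a precedent in [21].

## 3 Risk-Sensitive Transition Constrained BayesOpt

For $W\succeq0$, define

$$\rho_\beta(W)=\max_\pi\,-\log\mathbb E_\pi e^{-\beta\langle W,A(\tau)\rangle},$$

so that $\Gamma(\beta)=\inf_{W\in\mathcal W}\rho_\beta(W)$. Jensen's inequality gives

$$\rho_{s\beta}(W)\le s\rho_\beta(W)\qquad\text{for }s\ge1. \tag{4}$$

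### 3.1 General algorithm and theory

Below, $\operatorname{Ent}$ denotes Shannon entropy.

> **Algorithm 1: Risk-sensitive re-planning**
>
> **Input:** accuracy $\varepsilon$ and slack $\delta\in(0,1)$. Set $\beta=\varepsilon^2/2$, $\eta=\delta/(4\log K)$ and $V_0=I$.
>
> **For** $t=1,\dots,T$:
>
> 1. Let $\nu_t$ maximize $\log F_{V_{t-1}}(\nu)+\eta\operatorname{Ent}(\nu)$ over $\mathcal M$.
> 2. Set $W_t=V_{t-1}^{-1}\Sigma_{\nu_t}V_{t-1}^{-1}/F_{V_{t-1}}(\nu_t)^2$.
> 3. Run one episode of a deterministic Markov policy attaining $\rho_\beta(W_t)$.
> 4. Set $V_t=V_{t-1}+A_t$.
>
> **Return:** for comparison, the estimates $\mu_T^\top(z-z')$. For recommendation, a distribution $p$ maximizing $\ \mu_T^\top\bar z_p+\frac{\varepsilon}{2U(V_T)}F_{V_T}(p\otimes p)$.

**Theorem 3.1 (Optimal exponent).** *Fix either task, $T\ge1$ and $\delta\in(0,1)$, and write $\Gamma=\Gamma(\beta)$.*

*(a) Algorithm 1 satisfies*

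$$-\log\mathrm{err}_T(\varepsilon)\ \ge\ (1-\delta)T\Gamma-\frac{24}{\delta}(\Gamma+\log T)\,\gamma_T\log K-2\log K-1 .$$

*(b) Every algorithm satisfies, for every $W\in\mathcal W$,*

$$-\log\mathrm{err}_T(\varepsilon)\ \le\ (1+\delta)\big(T\rho_\beta(W)+\beta\operatorname{tr}W\big)+\frac{5\gamma_T+7}{\delta}.$$

*Consequently, the smallest possible failure probability is $\exp(-T\Gamma+o(T))$, and Algorithm 1 with $\delta=T^{-1/2}$ attains the exponent $\Gamma$.*

The proof is in Appendices B and C. No reachability or mixing assumption is needed. Neither bound involves the dimension, the number of states or the smallest transition probability explicitly.

Part (b) covers algorithms that use instant feedback, eliminate candidates and re-plan within episodes. None of these improves the exponent. The lower bound comes from histories on which the candidates appear nearly tied, so this conclusion concerns the failure probability and leaves room for feedback to improve typical regret.

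**Corollary 3.2 (A single recommendation).** *Suppose one candidate must be reported, and failure means regret above $\varepsilon$. Running the comparison version of Algorithm 1 and reporting the maximizer of the posterior mean gives exponent at least $\Gamma_{\rm cmp}(\beta)$. No algorithm exceeds $\Gamma_{\rm rec}(\beta)\le4\Gamma_{\rm cmp}(\beta)$. If $K=2$, the optimal exponent is exactly $\Gamma_{\rm cmp}(\beta)$.*

### 3.2 Several accuracies at once

Algorithm 1 samples differently for different $\varepsilon$. The next result says exactly when a trade-off between accuracies is unavoidable.

**Theorem 3.3 (Attainable exponents).** *Fix $0<\varepsilon_1<\dots<\varepsilon_n$ and targets $\alpha_1,\dots,\alpha_n\ge0$, and put $\beta_k=\varepsilon_k^2/2$. Consider algorithms that collect one data set and return one answer for each accuracy. Exponents at least $\alpha_k$ at every $\varepsilon_k$ are simultaneously attainable if and only if*

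$$\sum_kw_k\alpha_k\le\Gamma\Big(\sum_kw_k\beta_k\Big)\qquad\text{for every probability vector }w. \tag{5}$$

*In particular, simultaneous optimality is possible on every finite set of accuracies if and only if $\Gamma$ is concave.*

The attaining algorithm adjusts its risk aversion $\beta$ between episodes (Appendix D). Section 5.1 gives an instance on which $\Gamma$ is not concave.

### 3.3 Deterministic vs stochastic MDPs

The relaxation (3) gives the right answer in two regimes.

**Proposition 3.4.** *Always $\Gamma(\beta)\le\beta J^\star$, with equality when transitions are deterministic. On every fixed instance, $\Gamma(\beta)/\beta\to J^\star$ as $\beta\downarrow0$.*

Corollary 3.2 and Proposition 3.4 are proved in Appendix E.

## 4 Solving the planning problem

Step 1 of Algorithm 1 is a concave maximization over a simplex, in $\nu$ for comparison and in $p$ for recommendation. The final recommendation is also a concave maximization. Our analysis assumes that both are solved exactly.

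Step 3 is the recursion of [14]. Starting from $v_H=1$, compute

$$v_h(x)=\min_a\ e^{-\beta u(x,a)^\top Wu(x,a)}\sum_{x'}P(x'|x,a)\,v_{h+1}(x'). \tag{6}$$

Backward induction shows that $\rho_\beta(W)=-\log v_0(x_0)$, and that the minimizing actions are optimal among all history-dependent policies. Given the rewards, this takes $O(H|\mathcal X|^2|\mathcal A|)$ operations.

The reward $u^\top W_tu$ is proportional to the $\nu_t$-average of the squared posterior covariance between a normalized measurement and $f(z)-f(z')$. It is thus a smoothed and rescaled form of the Frank-Wolfe reward in [1]. The scale now matters, because it sets the risk aversion.

### 4.1 Re-planning between episodes

The posterior failure probability is at most $K^2e^{-\beta J(V_T)}$, so we need to control $\mathbb Ee^{-\beta J(V_T)}$. The function $J$ is not additive over episodes. The following lemma bounds it by a sum along *every* sequence of trajectories, including the exponentially rare ones.

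**Lemma 4.1 (Pathwise linearization).** *Let $W_t$ be computed by Steps 1 and 2 from any feasible sequence of trajectories. Fix $L\ge0$ and put $r_t=\min\{\langle W_t,A_t\rangle,L\}$. Then*

$$J(V_T)\ \ge\ e^{-\delta}\Big(\sum_{t=1}^Tr_t-\frac{24}{\delta}L\gamma_T\log K\Big).$$

Each $W_t$ lies in $\mathcal W$ and is known before episode $t$. Step 3 therefore makes the conditional expectation of $e^{-\beta\langle W_t,A_t\rangle}$ at most $e^{-\Gamma}$, and these bounds multiply over episodes. The algorithm never has to find the worst $W$ in (1).

## 5 Examples

All instances in this section have $H=2$. At $x_0$ we set $u=0$. The first action $a$ leads to a random state, where one measurement is taken with vector $u\sim P_a$. We use the comparison task.

Unless stated otherwise, $\mathcal Z=\{0,e_1\}$. The results then apply equally to the regret of a single recommendation, and

$$\Gamma(\beta)=\inf_{g:\,g_1=1}\ \max_a\ -\log\mathbb E_{u\sim P_a}e^{-\beta(u^\top g)^2}. \tag{7}$$

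To verify (7), note that $J(M)=\min_{g_1=1}g^\top Mg$, so each such $gg^\top$ lies in $\mathcal W$. Conversely, let $W\in\mathcal W$. Testing against $e_1e_1^\top+sI$ and letting $s\downarrow0$ gives $W_{11}\ge1$. The vector $g=We_1/W_{11}$ then has $g_1=1$ and, by Cauchy-Schwarz, $gg^\top\preceq W$. Since $\rho_\beta$ is monotone, (7) follows.

### 5.1 A safe route and a risky route

Let $m=1$ and $q\in(0,1)$. The safe action gives $u=1$. The risky action gives $u=\sqrt{2/q}$ with probability $q$, and $u=0$ otherwise. By (7),

$$\Gamma(\beta)=\max\big\{\beta,\ -\log(1-q+qe^{-2\beta/q})\big\}.$$

**Proposition 5.1.** *On this instance, planning with expected visitations as in [1], with or without re-planning, has exponent at most $-\log(1-q)$. For every fixed $\varepsilon$, the ratio of this bound to $\Gamma$ tends to zero as $q\downarrow0$.*

*Proof.* Until a measurement with $u\ne0$ occurs, the posterior equals the prior and neither candidate is eliminated. The utility is strictly decreasing in the scalar expected information, which is $2$ for the risky action and $1$ for the safe one. Both the exact planner and its linearization therefore choose the risky action. With probability $(1-q)^T$ no informative measurement ever occurs, and the conditional failure probability is then at least $\Psi(\varepsilon)$. Finally, $\Gamma\ge\beta$. ∎

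Here $\Gamma(\beta)=\beta$ for large $\beta$, while $\Gamma(\beta)>\beta$ for small $\beta$. Hence $\Gamma$ is not concave. By Theorem 3.3, no sampling rule is optimal at all accuracies on this instance.

### 5.2 The value of re-planning

A *fixed schedule* chooses the policies of all episodes before the first one starts, possibly at random. The policies may differ across episodes, may be tuned to $\varepsilon$, and may use the history of their own episode. The final answer is unrestricted.

**Unreliable travel.** Take $K$ independent sites, $\mathcal Z=\{e_1,\dots,e_K\}$. Action $i$ gives $u=e_i/\sigma$ with probability $q\in(0,1)$, and $u=0$ otherwise. Every $W\in\mathcal W$ has $\operatorname{tr}W\ge J(I)=1/2$. Lemma A.1, with $V=I$ and $\nu$ uniform on distinct pairs, gives an element of $\mathcal W$ whose diagonal entries all equal $1/(2K)$. Therefore

$$\Gamma(\beta)=-\log\big(1-q+qe^{-\beta/(2K\sigma^2)}\big).$$

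A fixed schedule attempts some site at most $T/K$ times. It never measures that site with probability at least $(1-q)^{T/K}$, and then fails with probability at least $\Psi(\varepsilon)$. Its exponent is thus at most $-\frac1K\log(1-q)$. As $\sigma\downarrow0$, the ratio of $\Gamma$ to this bound tends to $K$.

The gain is not bounded by any function of $K$, $m$ and $H$.

**Proposition 5.2.** *For each $n\ge2$, there is an instance with $K=m=H=2$ and an accuracy for which $\Gamma>0$ and every fixed schedule has exponent at most $8\Gamma/n$.*

*Proof.* For $a\in\{1,\dots,n\}$, let $P_a$ be uniform on $\{(-j,1):1\le j\le n,\ j\ne a\}$. For $g=(1,b)$ we have $u^\top g=b-j$. Choosing $a$ nearest to $b$ makes $|b-j|\ge1/2$ for all $j\ne a$. By (7), $\Gamma\ge\beta/4$.

Now condition on the actions of a fixed schedule. Some action $i$ is used at most $T/n$ times. Take $W=gg^\top$ with $g=(1,i)$, so that $\operatorname{tr}W\le1+n^2$. Every action $a\ne i$ can produce $j=i$, and action $i$ can produce a neighbor of $i$. Hence

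$$-\log\mathbb E_{u\sim P_a}e^{-\beta(u^\top g)^2}\le\log(n-1)+\beta\,\mathbf 1\{a=i\}.$$

By Remark C.2, the exponent is at most $\log n+\beta/n$, uniformly over schedules. Taking $\beta=n\log n$ completes the proof. ∎

### 5.3 Computing the exponent

**Proposition 5.3.** *Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm approximates $\Gamma$ within a factor polynomial in the input length. This holds for rational instances with $K=H=2$ and $\varepsilon=1$.*

*Proof.* Take a 3-CNF formula with variables indexed by $2,\dots,m$, and a positive integer $R$. Create one action per clause. It selects one of the clause's three literals uniformly. If that literal involves variable $i$, it gives $u=R(e_i-se_1)$, where $s=1$ for a positive literal and $s=-1$ for a negative one. For $g_1=1$ we have $u^\top g=R(g_i-s)$.

If the formula is satisfiable, let $g_i\in\{\pm1\}$ encode a satisfying assignment. Every action has $u^\top g=0$ with probability at least $1/3$, so $\Gamma\le\log3$.

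If it is unsatisfiable, take any $g$ and set variable $i$ to true exactly when $g_i\ge0$. Some clause is falsified, and all its literals have $|g_i-s|\ge1$. Hence $\Gamma\ge R^2/2$.

Taking $R$ exponential in the formula length keeps the instance size polynomial and makes the gap superpolynomial. ∎

## 6 Conclusion

With random transitions, the optimal failure exponent of transition constrained BayesOpt is a risk-sensitive quantity. One dynamic program per episode attains it. Dropping either the risk sensitivity or the re-planning can cost an unbounded factor, while instant feedback and re-planning within episodes gain nothing at this scale.

The characterization is exact for comparison and for recommending a mixture. For a single recommendation among three or more candidates, we determine the exponent only within a factor of four. Continuous state spaces and unknown dynamics are not treated.

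## References

[1] J. P. Folch, C. Tsay, R. M. Lee, B. Shafei, W. Ormaniec, A. Krause, M. van der Wilk, R. Misener, M. Mutný. Transition constrained Bayesian optimization via Markov decision processes. *NeurIPS*, 2024.

[2] M. Mutný, T. Janik, A. Krause. Active exploration via experiment design in Markov chains. *AISTATS*, 2023.

[3] M. Soare, A. Lazaric, R. Munos. Best-arm identification in linear bandits. *NeurIPS*, 2014.

[4] T. Fiez, L. Jain, K. Jamieson, L. Ratliff. Sequential experimental design for transductive linear bandits. *NeurIPS*, 2019.

[5] S. Bubeck, R. Munos, G. Stoltz. Pure exploration for multi-armed bandit problems. arXiv:0802.2655.

[6] T. Kitagawa, S. Lee, C. Qiu. Treatment choice with nonlinear regret. arXiv preprint, 2022.

[7] N. Srinivas, A. Krause, S. Kakade, M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. *ICML*, 2010.

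[8] N. Shimkin. Extremal large deviations in controlled i.i.d. processes with applications to hypothesis testing. *Advances in Applied Probability*, 25(4):875–894, 1993.

[9] E. A. Haroutunian. Lower bound for error probability in channels with feedback. *Problemy Peredachi Informatsii*, 1977.

[10] S. Nitinawarat, G. Atia, V. V. Veeravalli. Controlled sensing for multihypothesis testing. *IEEE Transactions on Automatic Control*, 2013.

[11] P. Glynn, S. Juneja. A large deviations perspective on ordinal optimization. *Winter Simulation Conference*, 2004.

[12] P.-A. Wang, R.-C. Tzeng, A. Proutiere. Best arm identification with fixed budget: a large deviation perspective. *NeurIPS*, 2023.

[13] M. Hu, J.-Q. Hu, E. Zhou. Optimal data acquisition for reinforcement learning: a large deviations perspective. arXiv:2605.28675, 2026.

[14] R. A. Howard, J. E. Matheson. Risk-sensitive Markov decision processes. *Management Science*, 1972.

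[15] P. P. Santos, F. Vital, A. Sardinha, F. S. Melo. Risk-aware general-utility Markov decision processes. arXiv:2607.09298, 2026.

[16] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 1956.

[17] J. Abernethy, P. Bartlett, E. Hazan. Blackwell approachability and no-regret learning are equivalent. *COLT*, 2011.

[18] R. Degenne, P. Ménard, X. Shang, M. Valko. Gamification of pure exploration for linear bandits. *ICML*, 2020.

[19] Y. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, 2005.

[20] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

[21] S. Mannor, J. N. Tsitsiklis. Approachability in repeated games: computational aspects and a Stackelberg variant. *Games and Economic Behavior*, 2009.

[22] N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

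## Appendix A: Utility function and failure probability

**Lemma A.1 (Linearization).** *If $V\succ0$, $\nu\in\mathcal M$ and $F_V(\nu)>0$, then $W=V^{-1}\Sigma_\nu V^{-1}/F_V(\nu)^2$ lies in $\mathcal W$. Moreover, $J(M)=\inf_{W\in\mathcal W}\langle W,M\rangle$ for all $M\succeq0$.*

*Proof.* For $M\succ0$, Cauchy-Schwarz gives

$$F_V(\nu)^2=\big\langle M^{1/2}V^{-1}\Sigma_\nu^{1/2},\,M^{-1/2}\Sigma_\nu^{1/2}\big\rangle^2\le\langle V^{-1}\Sigma_\nu V^{-1},M\rangle\,F_M(\nu).$$

Thus $\langle W,M\rangle\ge1/F_M(\nu)\ge J(M)$. Equality holds when $V=M$ and $\nu$ maximizes $F_M$, which proves the formula for $M\succ0$. For singular $M$, apply it to $M+sI$ and exchange the infima over $s>0$ and $W$. ∎

**Lemma A.2 (Final answer).** *Condition on the history, and write $V=V_T$ and $\mu=\mu_T$.*

*(i) The answer of Algorithm 1 fails with probability at most $K^2e^{-\beta J(V)}$.*

*(ii) Every answer fails with probability at least $\Psi\big(\varepsilon\sqrt{J(V)}+\|\mu\|_V\big)$.*

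*Proof.* Write $U=U(V)$ and $J=J(V)$, and recall that $\Psi(x)\le e^{-x^2/2}$ for $x\ge0$.

*Comparison.* Every difference has posterior variance at most $U$. A union bound over ordered pairs gives (i). Some difference has variance exactly $U$. Whichever side of its posterior mean an estimate lies on, a deviation above $\varepsilon$ to the other side causes failure. This has probability $\Psi(\varepsilon\sqrt J)$, which gives (ii).

*Recommendation.* Let $p$ be the returned distribution, and put $s_z=\|z-\bar z_p\|_{V^{-1}}$. The derivative of $F_V(p\otimes p)$ toward the point mass at $z$ is $s_z^2-F_V(p\otimes p)\ge s_z^2-U$. Optimality of $p$ therefore gives $\mu^\top(z-\bar z_p)\le\frac{\varepsilon}{2U}(U-s_z^2)$, and so

$$\varepsilon-\mu^\top(z-\bar z_p)\ \ge\ \frac\varepsilon2\Big(1+\frac{s_z^2}{U}\Big)\ \ge\ \varepsilon s_z\sqrt J .$$

The variable $\theta^\top(z-\bar z_p)$ has posterior standard deviation $s_z$, and it is identically zero if $s_z=0$. It thus exceeds $\varepsilon$ with probability at most $\Psi(\varepsilon\sqrt J)$. A union bound gives (i).

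For (ii), let $\hat z$ be the mean of any recommendation, and let $p^\star$ attain $U$. Then $\sum_zp^\star_z\|z-\hat z\|^2_{V^{-1}}\ge U$, so some $z$ has $s=\|z-\hat z\|_{V^{-1}}\ge\sqrt U$. Since $|\mu^\top(z-\hat z)|\le s\|\mu\|_V$, the event $\theta^\top(z-\hat z)>\varepsilon$ has probability at least $\Psi(\varepsilon/s+\|\mu\|_V)$. ∎

## Appendix B: Analysis of Algorithm 1

### B.1 Proof of Lemma 4.1

Define

$$\ell_V(\nu)=\log F_V(\nu)+\eta\operatorname{Ent}(\nu),\qquad U_\eta(V)=\exp\max_{\nu\in\mathcal M}\ell_V(\nu).$$

Fix an episode and abbreviate $V=V_{t-1}$, $A=A_t$, $\nu=\nu_t$, $W=W_t$ and $F=F_V(\nu)$. Note that $\eta<1$. Since $0\le\operatorname{Ent}\le2\log K$,

$$U(V)\le U_\eta(V)\le e^{\delta/2}F. \tag{8}$$

**Step 1: curvature.** For every $\nu'\in\mathcal M$,

$$\ell_V(\nu')\le\ell_V(\nu)-\eta\,\mathrm{KL}(\nu'\|\nu). \tag{9}$$

For comparison, $\log F_V$ is concave on the simplex and smooth where $F_V>0$. The maximizer $\nu$ has full support, because entropy has infinite inward slope at the boundary. The derivative of $\ell_V$ along the simplex therefore vanishes at $\nu$. Inequality (9) follows from concavity of $\log F_V$ and the fact that KL is the Bregman divergence of $-\operatorname{Ent}$.

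For recommendation, apply the same argument in the variable $p$. The variance $F_V(p\otimes p)$ is concave in $p$, and both entropy and KL double on passing from $p$ to $p\otimes p$.

**Step 2: one episode.** Put $G=V^{-1/2}AV^{-1/2}$, let $\lambda$ be its largest eigenvalue, and put $B=V^{-1}-(V+A)^{-1}$. From $B=V^{-1/2}G(I+G)^{-1}V^{-1/2}$ we obtain

$$\frac{V^{-1}AV^{-1}}{1+\lambda}\preceq B\preceq\frac{\lambda}{1+\lambda}V^{-1}. \tag{10}$$

Let $b(z,z')=c\|z-z'\|_B^2/U(V)$. By (2) and (10),

$$0\le b\le\bar b:=\frac{2\lambda}{1+\lambda},\qquad \mathbb E_\nu b\ge\frac{F^2\langle W,A\rangle}{(1+\lambda)U(V)}.$$

For every $\nu'\in\mathcal M$ with $\Sigma_{\nu'}\ne0$,

$$\log F_{V+A}(\nu')-\log F_V(\nu')=\log\Big(1-\frac{\langle\Sigma_{\nu'},B\rangle}{F_V(\nu')}\Big)\le-\mathbb E_{\nu'}b .$$

Combining this with (9) and the Gibbs variational principle gives

$$\log\frac{U_\eta(V+A)}{U_\eta(V)}\le\max_{\nu'}\big\{-\mathbb E_{\nu'}b-\eta\,\mathrm{KL}(\nu'\|\nu)\big\}\le\eta\log\mathbb E_\nu e^{-b/\eta}\le-\frac{\mathbb E_\nu b}{1+\bar b/\eta}.$$

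The last step uses $e^{-x}\le1-x/(1+\bar x)$ for $0\le x\le\bar x$.

Next, $(1+\lambda)(1+\bar b/\eta)\le1+3\lambda/\eta$. Using $x-1\ge\log x$ and then (8), we find

$$\frac1{U_\eta(V+A)}-\frac1{U_\eta(V)}\ \ge\ \frac{F^2}{U_\eta(V)U(V)}\cdot\frac{\langle W,A\rangle}{1+3\lambda/\eta}\ \ge\ e^{-\delta}\frac{\langle W,A\rangle}{1+3\lambda/\eta}. \tag{11}$$

**Step 3: summation.** Restore the episode index. Since $0\le r_t\le L$ and $\eta<1$,

$$\frac{\langle W_t,A_t\rangle}{1+3\lambda_t/\eta}\ \ge\ r_t-L\,\frac{3\lambda_t/\eta}{1+3\lambda_t/\eta}\ \ge\ r_t-\frac{3L}{\eta}\log(1+\lambda_t).$$

Also $1+\lambda_t\le\det V_t/\det V_{t-1}$, so $\sum_t\log(1+\lambda_t)\le2\gamma_T$. Sum (11) over $t$, and use $J(V_T)\ge1/U_\eta(V_T)$ and $6/\eta=24\log K/\delta$. ∎

### B.2 Proof of Theorem 3.1(a)

Take $L=(\Gamma+\log T)/\beta$. This cap is used only in the analysis. By Lemma A.1, $W_t\in\mathcal W$, so $\rho_\beta(W_t)\ge\Gamma$. Conditionally on the earlier episodes,

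$$\mathbb E[e^{-\beta r_t}\mid\text{past}]\le e^{-\rho_\beta(W_t)}+e^{-\beta L}\le e^{-\Gamma}(1+1/T).$$

Iterating gives $\mathbb E\exp(-\beta\sum_tr_t)\le e^{1-T\Gamma}$. Lemma 4.1 and Jensen's inequality for the power $e^{-\delta}<1$ now yield

$$\log\mathbb Ee^{-\beta J(V_T)}\le e^{-\delta}\Big(1-T\Gamma+\frac{24}{\delta}(\Gamma+\log T)\gamma_T\log K\Big).$$

Apply $1-\delta\le e^{-\delta}\le1$ and Lemma A.2(i). ∎

## Appendix C: The lower bound

Theorem 3.1(b) is the case $n=1$ of the following result.

**Proposition C.1.** *Consider any algorithm that returns answers for accuracies $\varepsilon_1,\dots,\varepsilon_n$. Let $w$ be a probability vector and put $\bar\beta=\sum_kw_k\beta_k$. For every $W\in\mathcal W$ and $\delta\in(0,1)$,*

$$-\sum_kw_k\log\mathrm{err}_T(\varepsilon_k)\le(1+\delta)\big(T\rho_{\bar\beta}(W)+\bar\beta\operatorname{tr}W\big)+\frac{5\gamma_T+7}{\delta}.$$

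*Proof.* We change measure twice, first in the observations and then in the transitions.

**Step 1: observations.** Let $\mathbb P$ be the law of the history, including the algorithm's internal randomness, averaged over the prior. Let $\mathbb P_0$ be its law when $\theta=0$. The action and transition factors cancel in the likelihood ratio, and Gaussian integration gives

$$\Lambda:=\frac{d\mathbb P}{d\mathbb P_0}=(\det V_T)^{-1/2}\exp\big(\tfrac12\|\mu_T\|_{V_T}^2\big)\ge e^{-\gamma_T}.$$

Define the event $\mathcal E=\{\|\mu_T\|_{V_T}^2\le2\gamma_T+2\log2\}$. Outside $\mathcal E$ we have $\Lambda>2$.

Put $a_k=\varepsilon_k\sqrt{J(V_T)}$ and $s=\|\mu_T\|_{V_T}$. On $\mathcal E$, Young's inequality gives

$$\frac{(a_k+s+1)^2}{2}\le\frac{(1+\delta)a_k^2}{2}+\frac{(s+1)^2}{\delta}\le(1+\delta)\beta_k\langle W,V_T\rangle+\frac{4\gamma_T+5}{\delta}.$$

For $x\ge0$ we have $\Psi(x)\ge(2\pi)^{-1/2}e^{-(x+1)^2/2}$. Lemma A.2(ii) and the bound on $\Lambda$ therefore imply

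$$\mathrm{err}_T(\varepsilon_k)\ge\frac{e^{-(5\gamma_T+5)/\delta}}{\sqrt{2\pi}}\ \mathbb E_0\big[\mathbf 1_{\mathcal E}\,e^{-(1+\delta)\beta_k\langle W,V_T\rangle}\big].$$

With $\beta'=(1+\delta)\bar\beta$, Hölder's inequality gives

$$\prod_k\mathrm{err}_T(\varepsilon_k)^{w_k}\ge\frac{e^{-(5\gamma_T+5)/\delta}}{\sqrt{2\pi}}\ \mathbb E_0\big[\mathbf 1_{\mathcal E}\,e^{-\beta'\langle W,V_T\rangle}\big]. \tag{12}$$

**Step 2: transitions.** Let $v_h>0$ solve (6) for $\beta'$ and $W$. Define the tilted kernels

$$Q_h(x'|x,a)=\frac{P(x'|x,a)\,v_{h+1}(x')}{\sum_{y}P(y|x,a)\,v_{h+1}(y)}.$$

They have the same supports as $P$. Whatever actions are taken, (6) shows that every feasible episode satisfies

$$e^{-\beta'\langle W,A(\tau)\rangle}\prod_{h=0}^{H-1}\frac{P(x_{h+1}|x_h,a_h)}{Q_h(x_{h+1}|x_h,a_h)}\ \ge\ \prod_{h=0}^{H-1}\frac{v_h(x_h)}{v_{h+1}(x_{h+1})}=e^{-\rho_{\beta'}(W)}.$$

Let $\mathbb Q_0$ be the law of the same algorithm under these kernels, with $\theta=0$. Multiplying over episodes gives

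$$\mathbb E_0\big[\mathbf 1_{\mathcal E}\,e^{-\beta'\langle W,V_T\rangle}\big]\ge e^{-\beta'\operatorname{tr}W-T\rho_{\beta'}(W)}\,\mathbb Q_0(\mathcal E). \tag{13}$$

The formula for $\Lambda$ does not involve the transition kernel. Thus $\Lambda$ is also the likelihood ratio of the prior-averaged tilted experiment against $\mathbb Q_0$, and it has mean one under $\mathbb Q_0$. Markov's inequality gives $\mathbb Q_0(\mathcal E)\ge1/2$.

Combine (12), (13) and (4), and use $\log(2\sqrt{2\pi})<2/\delta$. ∎

For the last assertion of Theorem 3.1, take $\delta=T^{-1/2}$ and use $\gamma_T=O(\log T)$. In part (b), first let $T\to\infty$ and then take the infimum over $W$.

**Remark C.2.** Suppose the actions allowed in each episode are restricted in advance. Step 2 can then use a separate recursion for each episode. The proposition holds with $T\rho_{\bar\beta}(W)$ replaced by the sum of the $T$ restricted values.

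## Appendix D: Proof of Theorem 3.3

**Necessity.** Apply Proposition C.1 with $\delta=T^{-1/2}$, divide by $T$ and let $T\to\infty$. This gives $\sum_kw_k\alpha_k\le\rho_{\bar\beta}(W)$ for every $W\in\mathcal W$, which is (5).

**Sufficiency.** Put $\bar\alpha=\max_k\alpha_k$ and $L=(\bar\alpha+\log T)/\beta_1$. Define $W_t$ and $r_t$ as in Lemma 4.1, with $\delta=T^{-1/2}$. Assign to accuracy $k$ the loss

$$l_{t,k}=\beta_kr_t-\alpha_k .$$

These losses lie in an interval of length $D=\bar\alpha+\beta_nL=O(\log T)$.

We use the exponential weights bound [22, Theorem 2.2]. It provides probability vectors $w_t$, each depending only on earlier losses, such that for every such loss sequence and every $k$,

$$\sum_tw_t^\top l_t\le\sum_tl_{t,k}+D\sqrt{(T/2)\log n}. \tag{14}$$

In episode $t$, run Step 3 of Algorithm 1 with $\beta^{(t)}=\sum_kw_{t,k}\beta_k$ in place of $\beta$. By (5),

$$\mathbb E[e^{-\beta^{(t)}r_t}\mid\text{past}]\le e^{-\Gamma(\beta^{(t)})}+e^{-\beta_1L}\le e^{-w_t^\top\alpha}(1+1/T).$$

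Iterating gives $\mathbb E\exp(-\sum_tw_t^\top l_t)\le e$. By (14), for every $k$,

$$\mathbb E\exp\Big(-\beta_k\sum_tr_t\Big)\le\exp\big(-T\alpha_k+O(\sqrt T\log T)\big).$$

As in Appendix B.2, Lemma 4.1 and Jensen's inequality give $\mathbb Ee^{-\beta_kJ(V_T)}\le e^{-T\alpha_k+o(T)}$. Return the final answer of Algorithm 1 for each $\varepsilon_k$, and apply Lemma A.2(i).

The last assertion of the theorem is the case $\alpha_k=\Gamma(\beta_k)$. ∎

## Appendix E: Remaining proofs

**Proof of Corollary 3.2.** If the maximizer of the posterior mean has regret above $\varepsilon$, then the posterior mean misestimates some difference by more than $\varepsilon$. Theorem 3.1(a) gives the first claim.

A single candidate is a special mixture, so its exponent is at most $\Gamma_{\rm rec}$. By (2), $J_{\rm rec}\le4J_{\rm cmp}$, and hence $4\mathcal W_{\rm cmp}\subseteq\mathcal W_{\rm rec}$. Together with (4), this gives

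$$\Gamma_{\rm rec}(\beta)\le\Gamma_{\rm cmp}(4\beta)\le4\Gamma_{\rm cmp}(\beta).$$

If $K=2$, the candidate that is not reported lies at $V_T^{-1}$-distance $\sqrt{U_{\rm cmp}(V_T)}$ from the reported one. The last paragraph of the proof of Lemma A.2 then gives part (ii) with $J_{\rm cmp}$. Appendix C uses nothing else about the task, so its bounds hold with $\mathcal W_{\rm cmp}$. ∎

**Proof of Proposition 3.4.** The set $\mathcal D$ is compact and convex, $\mathcal W$ is convex, and $\langle W,M(d)\rangle$ is bilinear. Lemma A.1 and Sion's minimax theorem give

$$J^\star=\inf_{W\in\mathcal W}\max_{d\in\mathcal D}\langle W,M(d)\rangle .$$

By Jensen's inequality, $\rho_\beta(W)\le\beta\max_d\langle W,M(d)\rangle$. With deterministic transitions, the maximum on the right is attained by a single trajectory, and equality holds. This proves the first claim.

For the limit, we may assume $J^\star>0$. Fix a policy attaining (3), and let $p_0$ be the smallest positive probability of one of its finitely many trajectories. For any $W\in\mathcal W$, the variable $X=\langle W,A(\tau)\rangle\ge0$ has mean at least $J^\star$. The rescaled variable $X'=XJ^\star/\mathbb EX\le X$ has mean $J^\star$, so it lies in $[0,J^\star/p_0]$. Convexity of the exponential gives

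$$\mathbb Ee^{-\beta X}\le\mathbb Ee^{-\beta X'}\le1-p_0\big(1-e^{-\beta J^\star/p_0}\big).$$

This bound is uniform in $W$. Therefore $\Gamma(\beta)\ge p_0(1-e^{-\beta J^\star/p_0})=\beta J^\star-O(\beta^2)$. ∎
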